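# Attentive Formulae: The Limits of Rational Inattention in a Noisy Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information-acquisition game of Soloviev and Halpern, an agent runs $k$ noisy tests on the variables of a Boolean formula and may then guess its truth value. They conjectured that the formulae without *weak rational inattention* are the XORs and their negations. For all other formulae, suitable payoffs should make every optimal strategy neglect a relevant variable with positive probability. We show that this description of the exceptions is wrong, whatever threshold $\rho(k)$ the probability is required to exceed. If $\rho$ is not superexponentially small, there is a five-variable counterexample. If in addition $\rho(k)\to0$, the exceptions form an $\exp(-(3/2+o(1))^n)$ fraction of the $n$-variable formulae. If $\rho$ is zero or superexponentially small, XORs of two or more variables are not exceptions at all. We also construct quadratic formulae for which, for large $k$ and any payoffs, every optimal strategy is exponentially unlikely to guess without giving each variable $(2/3-o(1))k/n$ tests. Throughout, priors are product distributions of full support, and tests have a common accuracy strictly between $1/2$ and $1$.

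## 1 Introduction

An agent who can afford only so many measurements has to decide what to leave unmeasured. Suppose that an inspector has an unreliable test for each of five components, and is paid for a correct verdict on one of the following questions.

- *Is some component faulty?* Once one component looks faulty, she can spend her remaining tests on confirming this.
- *Is the number of faulty components odd?* Now doubt about any component is doubt about the answer.
- *Is the number of faulty components either one or four?* If two components are faulty and two are sound, the fifth cannot affect the answer. It seems that she should sometimes neglect it.

Soloviev and Halpern [12] model such problems as games in which an agent tests the variables of a formula $\varphi$. They say that $\varphi$ exhibits *rational inattention* (RI) if, for suitable payoffs, an optimal agent guesses only after neglecting a variable that is at least as relevant as one she tests heavily. They give a sufficient condition for RI and evaluate it on formulae with up to nine variables. They then weaken the notion, asking only that the neglect occur with positive probability. At the end of their Section 4, they conjecture that the formulae lacking this weak form of RI are the XORs and their negations.

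The third question above turns out to be a counterexample once the neglect is required to have appreciable probability. The fifth component is logically redundant, but testing it is the cheapest way to guard against errors about the other four.

Weak RI is defined only informally in [12], so we require the neglect to have probability greater than $\rho(k)$ and consider every threshold $\rho$. The formula is fixed and the number $k$ of tests grows. Under the assumptions on priors and accuracy stated in the abstract, we prove the following.

1. **The conjectured description fails for every threshold** (Corollary 3.7). Unless $\rho(k)^{1/k}\to0$, the five-variable formula is an exception. If $\rho(k)^{1/k}\to0$, which includes the literal reading $\rho=0$, then XORs of at least two variables exhibit weak RI.
2. **There are $2^{2^n-(3/2+o(1))^n}$ exceptions** in $n$ variables, against the conjectured $2^{n+1}$ (Theorem 4.1). This holds whenever $\rho(k)\to0$ but $\rho(k)^{1/k}\not\to0$, and also if the probability must stay bounded away from zero.
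3. **The failure is not caused by ties between optimal strategies** (Theorem 5.1). For $n=31,127,511,\ldots$ we give a non-XOR formula such that, for large $k$ and all payoffs, *every* optimal strategy is exponentially unlikely to guess without testing each variable $(2/3-o(1))k/n$ times.

One question remains under the literal reading $\rho=0$: we do not know whether any formula that depends on two or more variables is then an exception.

**Organisation.** Section 2 describes the game and relates the agent's confidence to a linear program. Section 3 defines weak RI, gives criteria for and against it, and refutes the conjecture. Section 4 counts the exceptions, and Section 5 constructs the quadratic formulae. Appendices A and B contain two deferred proofs.

## 2 Information-acquisition games

We identify logically equivalent formulae. The game of [12] for a formula $\varphi$ over $v_1,\ldots,v_n$ proceeds as follows.

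- Nature draws a hidden assignment $A$ from a prior $D$.
- The agent performs $k$ adaptively chosen tests. A test of $v_i$ returns $A(v_i)$ with probability $1/2+\alpha$, and the opposite value otherwise. Errors are independent.
- The agent either abstains, for payoff $0$, or guesses $\varphi(A)$. A right guess pays $g>0$ and a wrong one pays $b<0$.

We always assume that $D$ is a product distribution with $\delta=\min_A D(A)>0$, and that $0<\alpha<1/2$. Put
$$\mu=2\alpha,\qquad \lambda=\ln\frac{1+\mu}{1-\mu},\qquad \kappa=\mu\lambda,\qquad K=1-\frac bg .$$
Note that $\kappa\to\infty$ as $\alpha\to1/2$, and that $K$ can be any number greater than $1$.

For a test-outcome sequence $S$, let
$$\epsilon(S)=\min\{\Pr(\varphi\mid S),\Pr(\neg\varphi\mid S)\},\qquad \mathrm{loss}(S)=\min\{1,K\epsilon(S)\}.$$
These quantities depend neither on the strategy nor on the order of the outcomes. The best final action after $S$ has expected payoff $g(1-\mathrm{loss}(S))$. So an optimal strategy minimises the expected loss, guesses if $K\epsilon(S)<1$, and abstains if $K\epsilon(S)>1$. A randomised optimal strategy is a mixture of deterministic optimal ones, so it suffices to treat deterministic strategies.

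For $t\in\mathbb R_{\ge0}^n$, write $t(J)=\sum_{i\in J}t_i$ and $|t|=\sum_i t_i$.

**Definition 2.1.** Let $\varphi$ be non-constant. A *block* of $A$ is a set $J$ of variables such that flipping them all in $A$ changes the value of $\varphi$. Let
$$s_A(t)=\min\{t(J): J\text{ is a block of }A\}.$$
A *certificate* for $A$ is a vector $w\ge0$ with $s_A(w)\ge1$. It is *optimal* if it minimises $|w|$, and $\mathrm{fc}(A)$ denotes this minimum. □

Clearly $\mathrm{fc}(A)\ge1$, optimal certificates have entries at most $1$, and $s_A(t)\le|t|/\mathrm{fc}(A)$.

The number $\mathrm{fc}(A)$ is the fractional certificate complexity of Tal [13] and of Gilmer, Saks and Srinivasan [6], a relative of a measure of Aaronson [1]. Up to scaling, optimal certificates are the solutions of the *conflict LP* in [12]. They are also an instance of Chernoff's max–min designs [4], and the next lemma is an estimate of the kind familiar from that theory.

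**Lemma 2.2.** *Fix a non-constant $\varphi$, a strategy, and $\eta>0$. Let $t_i$ be the number of tests of $v_i$ in the observed sequence $S$. Given that the true assignment is $A$, with probability at least $1-2^ne^{-\eta^2\kappa k/4}$,*
$$|\ln\epsilon(S)+\kappa s_A(t)|\le\eta\kappa k+\ln(1/\delta).$$

*Proof.* Let $\xi_j$ be $1$ if the $j$th outcome is right and $-1$ otherwise. We use the Kearns–Saul inequality [9]:
$$\mathbb E\,e^{u(\xi_j-\mu)}\le e^{u^2\mu/\lambda}\qquad\text{for all real }u. \tag{1}$$
To verify it, write $\mathbb E\,e^{u\xi_j}=\cosh(\lambda/2+u)/\cosh(\lambda/2)$. Then bound the concave function $z\mapsto\ln\cosh\sqrt z$ by its tangent at $\lambda^2/4$, which has slope $\mu/\lambda$.

Let $X_i$ be the sum of the $\xi_j$ over the tests of $v_i$, and let $Z=\sum_i|X_i-\mu t_i|$. Each test is chosen before its error is drawn. So by (1), each of the $2^n$ sums $\sum_i\pm(X_i-\mu t_i)$ has moment generating function at most $e^{ku^2\mu/\lambda}$. Taking $u=\eta\lambda/2$ gives
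$$\Pr(\lambda Z>\eta\kappa k\mid A)\le2^ne^{-\eta^2\kappa k/4}.$$

Let $J_B$ be the set of variables on which an assignment $B$ differs from $A$. For all $B$ and $C$,
$$\ln\frac{\Pr(S\mid B)}{\Pr(S\mid C)}=\lambda\bigl(X(J_C)-X(J_B)\bigr),$$
which is within $\lambda Z$ of $\kappa(t(J_C)-t(J_B))$. Bayes' rule therefore gives
$$\delta\,e^{-\kappa t(J_B)-\lambda Z}\le\Pr(B\mid S)\le\frac{D(B)}{\delta}\,e^{-\kappa t(J_B)+\lambda Z}.$$
To bound $\epsilon(S)$ from above, sum the upper bound over all $B$ with $\varphi(B)\ne\varphi(A)$. To bound it from below, apply the lower bound to $B=A$ and to the assignment obtained by flipping a lightest block. □

## 3 Weak rational inattention

We use the relevance ordering of [12]: $v\le_\varphi v'$ if flipping $v'$ changes $\varphi$ on at least as many assignments as flipping $v$ does. A function $f$ is *negligible* if $f(k)=o(k)$. A sequence of length $k$ is *$(f,c)$-inattentive* if, for some $v\le_\varphi v'$, it tests $v$ at least $ck$ times and $v'$ at most $f(k)$ times.

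**Definition 3.1.** Let $\rho:\mathbb N\to[0,1)$. The formula $\varphi$ *exhibits $\rho$-RI* if, for all $D$ and $\alpha$, there are a negligible $f$ and a constant $c>0$ with the following property. For all sufficiently large $k$, there are payoffs for which every optimal strategy

- has positive expected payoff, and
- with probability greater than $\rho(k)$, makes a guess after an $(f,c)$-inattentive sequence.

It exhibits *constant-probability RI* if this holds with $\rho(k)$ replaced by a positive constant, which may depend on $D$ and $\alpha$. □

Call $\rho$ *trivial* if $\rho(k)^{1/k}\to0$. Every sequence that a deterministic strategy can produce has probability at least $(1/2-\alpha)^k$. So for trivial $\rho$, $\rho$-RI is the same as $0$-RI. The following property rules out all other thresholds.

**Definition 3.2.** The formula $\varphi$ is *attentive* if there is a $c>0$ such that, for all $D$ and $\alpha$, there are $\gamma>0$ and $k_0$ with the following property. For all $k\ge k_0$ and all payoffs, some optimal strategy satisfies
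$$\Pr(\text{a guess is made and some variable is tested at most }\gamma k\text{ times})\le e^{-c\kappa k}.\qquad\square$$

**Lemma 3.3.** *An attentive formula exhibits neither constant-probability RI nor $\rho$-RI for any non-trivial $\rho$.*

*Proof.* A negligible $f$ is eventually below $\gamma k$, which gives the first claim. If $\rho$ is non-trivial, there is an $r>0$ with $\rho(k)\ge r^k$ for infinitely many $k$. Choose $\alpha$ so close to $1/2$ that $e^{-c\kappa}<r$. □

The sufficient condition for RI in [12] involves only the assignments that minimise $\mathrm{fc}$. For weak RI, every assignment matters.

**Theorem 3.4.** *Let $\varphi$ be non-constant.*

*(a) Suppose that, for some $A$ and $v_j$, every optimal certificate for $A$ is zero on $v_j$ and positive on some $v_i\le_\varphi v_j$. Then $\varphi$ exhibits constant-probability RI.*

*(b) Suppose that every optimal certificate for every assignment is positive on all variables. Then $\varphi$ is attentive.*

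Before proving the theorem, we apply it.

**Example 3.5.**

1. Let $\varphi$ say that exactly one or exactly four of five variables are true. If $A$ makes $0$, $1$, $4$ or $5$ variables true, every singleton is a block, so the only optimal certificate is $(1,1,1,1,1)$.

   If $A=(T,T,F,F,F)$, the minimal blocks are $\{v_1\}$, $\{v_2\}$, and the three pairs among $v_3,v_4,v_5$. Adding the three pair constraints shows that the only optimal certificate is $(1,1,\frac12,\frac12,\frac12)$. Its size is $7/2$, whereas a certificate that omits $v_5$ has size at least $4$.

   The other assignments follow by symmetry, since $\varphi$ is unchanged by permuting the variables or negating them all. So $\varphi$ is attentive, and it is neither an XOR nor a negated XOR.

2. For $v_1\oplus\cdots\oplus v_n$, the only optimal certificate is the all-ones vector. So this formula is attentive too.

3. Every monotone formula that depends on at least two variables exhibits constant-probability RI. Indeed, if $P$ is the set of true variables of a minimal satisfying assignment, the only optimal certificate for that assignment is the indicator vector of $P$. Suppose that there are two such sets $P$ and $P'$. Pick $v_i\in P\setminus P'$ and $v_j\in P'\setminus P$. Without loss of generality $v_i\le_\varphi v_j$, and part (a) applies to $P$. If there is only one such set, $\varphi$ is a conjunction, and the same argument works with two maximal falsifying assignments. □

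*Proof of Theorem 3.4(a).* We choose the stakes so that a guess is only just affordable when $A$ is true. Let
$$\ln K=\kappa k/\mathrm{fc}(A)-k^{3/4}.$$
Apply Lemma 2.2 with $\eta=k^{-1/3}$. Uniformly over strategies, if the true assignment is $B$, then with probability $1-o(1)$,
$$\ln(K\epsilon(S))=\kappa\bigl(k/\mathrm{fc}(A)-s_B(t)\bigr)-k^{3/4}+O(k^{2/3}). \tag{2}$$
If $\mathrm{fc}(B)>\mathrm{fc}(A)$, this is positive for large $k$. So every strategy has expected loss $1-o(1)$ given such a $B$.

Consider the strategy that tests each variable $\lceil\sqrt k\rceil$ times, estimates the assignment by majority, and divides the remaining tests in proportion to an optimal certificate for the estimate. Given $B$, it achieves $s_B(t)\ge k/\mathrm{fc}(B)-O(\sqrt k)$ with probability $1-o(1)$. By (2), its expected loss is $o(1)$ given any $B$ with $\mathrm{fc}(B)\le\mathrm{fc}(A)$.

An optimal strategy does at least as well overall, so its expected loss given $A$ is $o(1)$. It therefore has positive expected payoff, and it guesses with probability $1-o(1)$ given $A$.

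When it guesses and (2) holds for $B=A$, we have $s_A(t)\ge k/\mathrm{fc}(A)-O(k^{3/4})$. By compactness, $\mathrm{fc}(A)\,t/k$ is then within $o(1)$ of an optimal certificate for $A$, uniformly in $t$. Optimal certificates vanish on $v_j$. Also by compactness, their total weight on $\{v_i:v_i\le_\varphi v_j\}$ is bounded away from zero. So, for suitable $f$ and $c$, the strategy guesses after an $(f,c)$-inattentive sequence with probability at least $D(A)-o(1)$. □

*Proof of Theorem 3.4(b).* By hypothesis, $s_A(t)<|t|/\mathrm{fc}(A)$ for every non-zero $t$ that has a zero entry. By compactness, there is an $\eta\in(0,1)$, depending only on $\varphi$, such that for all $A$,
$$s_A(t)\le(1/\mathrm{fc}(A)-6\eta)k\quad\text{whenever } |t|=k \text{ and }\min_jt_j\le\eta k/n. \tag{3}$$

Let $m=\lfloor\eta k/n\rfloor$. Call a quantity *tiny* if it is at most $e^{-c\kappa k}$ for $k\ge k_0$, where $c>0$ depends only on $\varphi$, and $k_0$ only on $\varphi$, $D$ and $\alpha$. Given the payoffs, call $A$ *easy* if $\ln K\le(1/\mathrm{fc}(A)-4\eta)\kappa k$, and *hard* otherwise.

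*Step 1: on hard assignments, neglect leads to abstention.* Let $A$ be hard. If the estimate of Lemma 2.2 holds and some variable is tested at most $m$ times, then (3) gives
$$\ln(K\epsilon(S))\ge\eta\kappa k-\ln(1/\delta)>0$$
for large $k$. So for any strategy, given $A$, the probability that $K\epsilon(S)\le1$ and some variable is tested at most $m$ times is tiny.

*Step 2: on easy assignments, an optimal strategy $\sigma$ has tiny expected loss.* We compare $\sigma$ with a strategy $\tau$ that first tests each variable $m$ times and forms the majority estimate $\hat A$.

- If $\hat A$ is easy, $\tau$ divides the remaining tests in proportion to an optimal certificate for $\hat A$.
- If $\hat A$ is hard, $\tau$ simulates $\sigma$ from the beginning for as long as its budget allows. It answers the first $m$ tests of each variable from the stored outcomes.

By (1), the probability that $\hat A$ is wrong is at most $ne^{-\kappa m/4}$, which is tiny.

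If $A$ is easy and $\hat A=A$, then $\tau$ achieves $s_A(t)\ge(1/\mathrm{fc}(A)-\eta)k-n$. The estimate of Lemma 2.2 then gives $\ln(K\epsilon(S))\le-2\eta\kappa k+O(1)$. So $\tau$ has tiny expected loss given $A$.

If $A$ is hard, couple the two strategies by drawing a list of outcomes for each variable in advance. If $\hat A=A$ and $\sigma$ tests every variable at least $m$ times, both strategies see the same outcomes and have the same loss. If $\sigma$ tests some variable less often, then by Step 1 its loss is $1$, outside an event of tiny probability. So, given $A$, the expected loss of $\tau$ exceeds that of $\sigma$ by at most a tiny amount.

Since $\sigma$ is optimal and every assignment has prior probability at least $\delta$, the claim of Step 2 follows.

*Step 3: on easy assignments, there are tests to spare.* By Step 2 and Markov's inequality, there is a $c\in(0,1)$, depending only on $\varphi$, such that, given any easy $A$,
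$$K\epsilon(S)\le e^{-c\kappa k} \tag{4}$$
except with tiny probability.

Let $h=\lfloor c\mu k/3\rfloor$. Call a sequence of length $k-h$ *settled* if the same guess is optimal after all its continuations. One test changes the posterior probability of an event by a factor of at most $e^\lambda$. So if $S$ satisfies (4) and its last $h$ entries are replaced arbitrarily, the less likely truth value still has probability at most
$$K^{-1}e^{-c\kappa k+2\lambda h}\le K^{-1}e^{-c\kappa k/3}<1/(2K)$$
for large $k$. Hence the first $k-h$ entries of $S$ are settled.

After a settled sequence, the choice of tests does not affect the payoff. Modify $\sigma$ so that it then cycles through the variables. The resulting strategy is optimal. Given an easy assignment, it tests every variable at least $\lfloor h/n\rfloor$ times, except with tiny probability. Step 1 covers the hard assignments. So Definition 3.2 holds with $\gamma=\min\{\eta/(2n),c\mu/(4n)\}$. □

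It remains to consider trivial thresholds. For an XOR, every variable must be tested before a confident guess. It does not follow that every variable must be tested often.

**Theorem 3.6.** *Let $n\ge2$, and let $\varphi$ be $v_1\oplus\cdots\oplus v_n$ or its negation. For all $D$ and $\alpha$, there are payoffs and an integer $m$ such that, for all $k\ge m$, every optimal strategy has positive expected payoff and, with positive probability, guesses after testing $v_1$ at most $m$ times. In particular, $\varphi$ exhibits $0$-RI.*

The intuition is that the tests of $v_2$ may keep contradicting each other, and so use up almost the whole budget. The work lies in showing that every optimal strategy allows something like this to happen. The proof is in Appendix A.

**Corollary 3.7.** *There is no $\rho$ for which the formulae that do not exhibit $\rho$-RI are exactly the XORs and their negations.*

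*Proof.* For non-trivial $\rho$, use Example 3.5(1) and Lemma 3.3. For trivial $\rho$, use Theorem 3.6. □

## 4 Quantifying the exceptions

Soloviev and Halpern report that formulae without weak RI were hard to find. For non-trivial thresholds tending to zero, the next theorem shows that exceptions are very numerous, yet too sparse to be met by random sampling when $n$ is large.

**Theorem 4.1.** *There are constants $C,c>0$ such that, for all large $n$, among the $2^{2^n}$ formulae in $n$ variables,*

- *a fraction at least $\exp(-Cn^2(3/2)^n)$ are attentive;*
- *a fraction at most $\exp(-cn^{-4}(3/2)^n)$ do not exhibit constant-probability RI.*

*Hence the fraction without constant-probability RI is $\exp(-(3/2+o(1))^n)$. The same holds for $\rho$-RI, for every non-trivial $\rho$ with $\rho(k)\to0$.*

To prove the theorem, we read off optimal certificates from blocks of size at most two.

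**Definition 4.2.** A variable $v$ is *sensitive* at $A$ if $\{v\}$ is a block. The *pair graph* $\Gamma_A$ has the insensitive variables as vertices, with two of them adjacent if they form a block. The *standard certificate* has weight $1$ on sensitive variables and $1/2$ on the others.

A *fractional cover* of a graph is a non-negative weighting of its vertices in which the ends of each edge have total weight at least $1$. The graph is *rigid* if the constant weighting $1/2$ is its only fractional cover of minimum weight. The graph with no vertices is rigid. □

**Lemma 4.3.** *If $\Gamma_A$ is rigid, the standard certificate is the only optimal certificate for $A$. If $v_j$ is an isolated vertex of $\Gamma_A$ and $\Gamma_A-v_j$ is rigid, the only optimal certificate is the standard one with its $j$th entry replaced by $0$.*

*Proof.* A block without sensitive variables has at least two elements. In the second case, it has at least two elements other than $v_j$. So the vectors described are certificates. Every certificate has weight at least $1$ on each sensitive variable and restricts to a fractional cover of $\Gamma_A$. This gives optimality and uniqueness. □

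**Lemma 4.4.** *A uniformly random graph on $m$ vertices fails to be rigid with probability at most $C_0m^22^{-m}$, for an absolute constant $C_0$.*

*Proof.* We use a classical condition (see Nemhauser and Trotter [11]): a graph is rigid if every non-empty independent set $I$ has more than $|I|$ neighbours. To see this, take a fractional cover $w$, and for $u>0$ let
$$I_u=\{a:w_a\le1/2-u\},\qquad J_u=\{a:w_a\ge1/2+u\}.$$
Then $I_u$ is independent and its neighbours lie in $J_u$. So
$$|w|-m/2=\int_0^\infty(|J_u|-|I_u|)\,du$$
is positive unless $w$ is constantly $1/2$.

For $1\le i\le m/2$, the probability that some independent set of size $i$ has at most $i$ neighbours is at most
$$m^{2i}\,2^{-\binom i2-i(m-2i)}=\bigl(m^22^{-m+(3i+1)/2}\bigr)^i.$$
This is $4m^22^{-m}$ for $i=1$, and $O(m^{10}4^{-m})$ for $2\le i\le5$. For $i\ge6$ it is at most $(2m^22^{-m/4})^i$, and these terms sum to $O(m^{12}2^{-3m/2})$. Finally, an independent set of size greater than $m/2$ exists with probability $2^{-\Omega(m^2)}$. □

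*Proof of Theorem 4.1.* Choose $\varphi$ uniformly at random. At a fixed $A$, each variable is sensitive independently with probability $1/2$. Given its vertex set, $\Gamma_A$ is a uniformly random graph. The graph $\Gamma_A$ depends only on the values of $\varphi$ within Hamming distance $2$ of $A$. For large $n$, a Hamming ball of radius $4$ has at most $n^4$ points.

If $m$ is binomial with parameters $n$ and $1/2$, then $\mathbb E\,2^{-m}=(3/4)^n$. So by Lemma 4.4, $\Gamma_A$ fails to be rigid with probability at most $\pi=C_0n^2(3/4)^n$.

We apply the Lovász Local Lemma [2] in the following form. Suppose that each of $M$ events is mutually independent of all but $d$ of the others, and has probability at most $x(1-x)^d$, where $0\le x<1$. Then with probability at least $(1-x)^M$, none of them occurs. For large $n$ we may take $M=2^n$, $d=n^4$ and $x=2\pi$. So all the pair graphs are rigid with probability at least
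$$(1-2\pi)^{2^n}\ge\exp\bigl(-4C_0n^2(3/2)^n\bigr).$$
Such a formula is non-constant, and it is attentive by Lemma 4.3 and Theorem 3.4(b).

For the second bound, let $E_{A,j}$ be the event that $v_j$ is an isolated vertex of $\Gamma_A$ and $\Gamma_A-v_j$ is rigid. With $m$ now binomial with parameters $n-1$ and $1/2$,
$$\Pr(E_{A,j})\ge\tfrac12\,\mathbb E\bigl[2^{-m}(1-C_0n^22^{-m})\bigr]=\tfrac12\bigl((3/4)^{n-1}-C_0n^2(5/8)^{n-1}\bigr)\ge\tfrac12(3/4)^n$$
for large $n$.

Greedily choose at least $2^n/n^4$ assignments at pairwise distance at least $5$. For fixed $j$, their events $E_{A,j}$ are independent. So, except with probability at most $n\exp(-(3/2)^n/(2n^4))$, for every $j$ some $E_{A,j}$ occurs. In that case $\varphi$ is non-constant. Taking $v_j$ to be a most relevant variable, Lemma 4.3 and Theorem 3.4(a) give constant-probability RI.

The final statements follow from Lemma 3.3 and the fact that constant-probability RI implies $\rho$-RI whenever $\rho(k)\to0$. □

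## 5 Formulae for which every optimal strategy is attentive

RI is a requirement on all optimal strategies, so one attentive optimal strategy refutes it. Still, the strategy in Theorem 3.4(b) may owe its attentiveness to tests made after the decision is settled. One might hope to rescue the conjecture by asking only that *some* optimal strategy be inattentive. For non-trivial thresholds, this fails too.

**Definition 5.1.** Let $r\ge5$ be odd, $N=2^r$ and $n=N-1$. Take one variable $v_a$ for each non-zero $a\in\mathbb F_2^r$. Identifying truth values with $\mathbb F_2$, define
$$H_n=Q\Bigl(\sum_a v_a\,a\Bigr),\qquad Q(y)=y_1y_2+y_3y_4+\cdots+y_{r-2}y_{r-1}+y_r.\qquad\square$$

Thus $H_n$ is a quadratic form in the parity checks of the Hamming code.

**Theorem 5.1.** *Let*
$$\gamma_n=\frac{2(N-22)}{(N-4)(3N+7)},$$
*so that $\gamma_n>1/(5n)$ and $n\gamma_n\to2/3$. There is a $c_n>0$ such that, for all $D$ and $\alpha$, there is a $k_0$ with the following property. For all $k\ge k_0$ and all payoffs, every optimal strategy for $H_n$ satisfies*
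$$\Pr(\text{a guess is made and some variable is tested at most }\gamma_nk\text{ times})\le e^{-c_n\kappa k}.$$

We need two lemmas. The first says that all assignments are equally hard to certify, and that neglecting any one variable makes certification much more expensive.

**Lemma 5.2.** *For $H_n$, every assignment $A$ has $\mathrm{fc}(A)=(3N-2)/4$. Every certificate $w$ for $A$ satisfies, for every variable $v_a$,*
$$|w|+(N/4-1)\,w_a\ge7N/8-1. \tag{5}$$

*Proof.* Let $y=\sum_aA(v_a)\,a$ and $q(z)=Q(y+z)+Q(y)$. A set of variables is a block exactly when the sum $z$ of its indices has $q(z)=1$. We have
$$q(z+z')=q(z)+q(z')+\langle z,z'\rangle,$$
where $\langle\cdot,\cdot\rangle$ is the alternating bilinear form associated with $Q$.

The only non-zero vector orthogonal to all vectors is $e=(0,\ldots,0,1)$, and $q(z+e)=q(z)+1$. So $q$ vanishes on exactly half of any set that is invariant under adding $e$. In particular, $N/2$ variables are sensitive. The pair graph has vertex set $W=\{z\ne0:q(z)=0\}$, of size $N/2-1$, and $z,z'\in W$ are adjacent exactly when $\langle z,z'\rangle=1$.

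For $a\in W$, the set $\{z:\langle a,z\rangle=1\}$ has $N/2$ elements and is invariant under adding $e$. So $\Gamma_A$ is $N/4$-regular. Summing the edge constraints shows that a fractional cover of a regular graph of positive degree has average weight at least $1/2$. The standard certificate is therefore optimal, and its size is $(3N-2)/4$.

If $v_a$ is sensitive, then $w_a\ge1$, so the left side of (5) is at least $N-3/2\ge7N/8-1$.

Suppose that $a\in W$. Let $W'$ consist of the $N/4-2$ vertices that are neither $a$ nor adjacent to $a$. For $a'\in W'$, none of $a$, $a'$ and $a+a'$ lies in $\{0,e\}$, since they are non-zero and $q$ vanishes on them. So
$$\{z:\langle a,z\rangle=0,\ \langle a',z\rangle=1\}$$
has $N/4$ elements. It is invariant under adding $e$ and contains neither $0$ nor $a$. Hence $W'$ induces an $N/8$-regular graph, and $w$ has average at least $1/2$ on $W'$. Each neighbour of $a$ has weight at least $1-w_a$. Altogether,
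$$|w|\ge N/2+w_a+(N/4)(1-w_a)+(N/4-2)/2,$$
which is (5). □

The proof shows that $H_n$ depends on all its variables and that its pair graphs have edges. So it is neither an XOR nor a negated XOR.

The second lemma supplies a strategy against which optimal strategies can be measured.

**Lemma 5.3.** *Let $\varphi$ be non-constant, with $\mathrm{fc}(A)\le L$ for all $A$. For fixed $D$ and $\alpha$, there is a strategy with*
$$\mathbb E\,\epsilon(S)\le\exp\Bigl(-\frac{L}{(L+1)^2}\,\kappa k+O(\sqrt k)\Bigr).$$

Its proof, in Appendix B, combines Wald's sequential test [14] with the method of counting lies. That method goes back to Berlekamp [3], and Kenyon and Yao [10] applied it to the evaluation of Boolean functions.

*Proof of Theorem 5.1.* Let $L=(3N-2)/4$ and $G=L+9/4=(3N+7)/4$. Since $(L+1)^2/L=L+2+1/L<G$, the number
$$\Delta=\frac L{(L+1)^2}-\frac1G$$
is positive.

Suppose that $|t|=k$ and $t_a\le\gamma_nk$ for some $a$. If $s_A(t)>0$, applying (5) to the certificate $t/s_A(t)$ gives
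$$s_A(t)\le\frac{1+(N/4-1)\gamma_n}{7N/8-1}\,k=\frac kG. \tag{6}$$
This bound also holds if $s_A(t)=0$.

Whenever an optimal strategy guesses, its loss is $K\epsilon(S)$. Its expected loss is at most that of the strategy in Lemma 5.3, which in turn is at most $K$ times the bound given there. The factor $K$ cancels. So for all payoffs, every optimal strategy satisfies
$$\mathbb E\bigl[\epsilon(S)\,\mathbf 1_{\text{guess}}\bigr]\le e^{-(1/G+\Delta)\kappa k+O(\sqrt k)}. \tag{7}$$

Let $E$ be the event in the theorem. Apply Lemma 2.2 with $\eta=\Delta/2$, together with (6). Outside an event of probability at most $2^ne^{-\Delta^2\kappa k/16}$, the event $E$ implies
$$\epsilon(S)\ge\delta\,e^{-(1/G+\Delta/2)\kappa k}.$$
By (7) and Markov's inequality,
$$\Pr(E)\le2^ne^{-\Delta^2\kappa k/16}+e^{-\Delta\kappa k/2+O(\sqrt k)}.$$
No constant here depends on the payoffs or the strategy, so we can take $c_n=\Delta^2/17$. □

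The theorem does not hold merely because guesses are rare. If $\ln K\le\kappa k/G$, Lemma 5.3 makes the optimal expected loss exponentially small, so an optimal strategy almost always guesses.

It is worth comparing the theorem with other work on noisy tests. Kartik, Nayyar and Mitra [8] determine optimal error rates for fixed-horizon hypothesis testing with abstention, and design strategies that attain them. Noisy query complexity, from Feige, Raghavan, Peleg and Upfal [5] to Gu, Li and Xu [7], asks how the number of tests must grow with $n$. Those results concern the performance that can be achieved. RI concerns how exactly optimal strategies spend their tests, and refuting it requires control over all payoffs at once.

## 6 Conclusion

XORs are not the only formulae that demand attention to every variable. When inattention must occur with probability bounded away from zero, there are $2^{2^n-(3/2+o(1))^n}$ exceptions. For the formulae $H_n$, no choice of payoffs or of optimal strategy makes an inattentive guess more than exponentially likely. When any positive probability counts, XORs of two or more variables exhibit inattention themselves.

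Two questions remain open. The first is whether every formula that depends on at least two variables exhibits $0$-RI. Our results establish this for XORs, for monotone formulae, and for all but a doubly exponentially small fraction of formulae. The second is to close the gap between the two parts of Theorem 3.4. They characterise constant-probability RI when all variables are equally relevant and each assignment has a unique optimal certificate. When several certificates are optimal, the choice between them may depend on terms that Lemma 2.2 does not resolve.

## A Proof of Theorem 3.6

Let $x_i$ be the number of outcomes $T$ minus the number of outcomes $F$ observed for $v_i$. Since $D$ is a product distribution, so is the posterior, and the posterior probability of $v_i$ is a function $p_i(x_i)\in(0,1)$. We call $x\in\mathbb Z^n$ the *state*. For an XOR or its negation,
$$\epsilon(S)=\tfrac12\Bigl(1-\prod_i|2p_i(x_i)-1|\Bigr)\ge\min\{p_2(x_2),1-p_2(x_2)\}.$$
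Take $g=1$, and choose $K$ so large that the loss is $1$ whenever $|x_2|\le1$.

Let $V_h(x)$ be the optimal expected payoff in state $x$ with $h$ tests left. Then $V_0\ge0$, and $V_0(x)=0$ if $|x_2|\le1$. For a function $U$ on states, let $(P_iU)(x)$ be the expected value of $U$ after one test of $v_i$ in state $x$. The operator $P_i$ changes only $x_i$, with probabilities that depend only on $x_i$. So these operators commute.

For $h\ge1$ we have $V_h=\max_iP_iV_{h-1}$. Define
$$d_{i,h}=V_h-P_iV_{h-1}\ge0,$$
the cost of testing $v_i$ next. For $h\ge2$,
$$d_{i,h}+P_id_{j,h-1}=V_h-P_iP_jV_{h-2}=d_{j,h}+P_jd_{i,h-1}. \tag{8}$$

**Lemma A.1.** *For all $h\ge1$:*

*(a) if $|x_2|\le1$, then $d_{2,h}(x)=0$;*

*(b) if $x_2=0$ and $d_{1,h}(x)>0$, then $d_{1,h+2}(x)>0$.*

*Proof.* We prove (a) by induction on $h$. For $h=1$, we have $P_iV_0(x)=0$ for all $i\ne2$, so testing $v_2$ is optimal. For $h\ge2$, suppose that testing some $v_i$ with $i\ne2$ is optimal, as otherwise there is nothing to prove. This test leaves $x_2$ unchanged. So (8) and the induction hypothesis give
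$$d_{2,h}(x)\le d_{i,h}(x)+P_id_{2,h-1}(x)=0.$$

By (a) and (8), $d_{1,h+1}(x)=P_2d_{1,h}(x)$ whenever $|x_2|\le1$. If $x_2=0$, applying this twice gives $d_{1,h+2}(x)=P_2^2d_{1,h}(x)$. Two tests of $v_2$ return the state to $x$ with positive probability, and $d_{1,h}\ge0$. This proves (b). □

*Proof of Theorem 3.6.* Let $m$ be the least integer with $V_m(0)>0$. This is the test complexity of [12] for these payoffs. It is finite because sufficiently many agreeing tests of every variable make $\epsilon(S)$ arbitrarily small. Extra tests can be disregarded, so $V_k(0)>0$ for all $k\ge m$.

Given $k\ge m$, let $m'\in\{m,m+1\}$ have the same parity as $k$. For $h\ge m'$, telescoping gives
$$V_h(0)-P_1^{m'}V_{h-m'}(0)=\sum_{s=0}^{m'-1}P_1^sd_{1,h-s}(0). \tag{9}$$
For $h=m'$ the left side equals $V_{m'}(0)>0$, because testing only $v_1$ leaves $x_2=0$. The right side is a positive combination of values of $d_{1,h-s}$ at states with $x_2=0$, and its coefficients do not depend on $h$. By Lemma A.1(b), it stays positive when $h$ increases by $2$. So (9) is positive for $h=k$. That is, no optimal strategy begins with $m'$ tests of $v_1$.

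Suppose that an optimal strategy $\sigma$ tests $v_1$ at least $m'$ times in every sequence after which it guesses. Consider the strategy that first tests $v_1$ $m'$ times and then simulates $\sigma$, using the stored outcomes for the first $m'$ tests of $v_1$. It abstains if it cannot complete the simulation. It completes the simulation whenever $\sigma$ would guess, so it has the same expected payoff as $\sigma$. This contradicts the previous paragraph.

So every optimal strategy guesses after some sequence with at most $m'-1\le m$ tests of $v_1$. In that sequence, some other variable is tested at least $(k-m)/(n-1)$ times. All variables are equally relevant, so $\varphi$ exhibits $0$-RI. □

## B Proof of Lemma 5.3

We first give a rule for asking questions whose answers may be arbitrary. We then implement each question by a run of tests.

A *tally* assigns a non-negative real weight to each of the $2n$ statements "$v_i=T$" and "$v_i=F$". Let $\ell_B$ be the total weight of the statements that are false under $B$. Minimise $\ell_B$ once over satisfying assignments and once over falsifying ones, and call the two minima $\ell^-\le\ell^+$. Then $\ell^-$ is the sum, over all variables, of the weight of the lighter statement. The potential
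$$\Phi=\ell^-+L\ell^+$$
does not decrease when weight is added.

**Lemma B.1.** *There is a deterministic adaptive rule for asking the values of variables such that, for all $R$ and all answers, the tally of the first $R$ answers has $\ell^+\ge(R-2n)/(L+1)$.*

*Proof.* Split the tally into a *bank* and a *pool*, both initially empty. Each answer enters the pool with weight $1$. We transfer weight to the bank while keeping $\Phi(\text{bank})$ at least the total weight of the bank. After each answer, we do the following in order.

1. If the pool has weight on both statements about a variable, move the smaller of the two weights, say $u$, from each. Every $\ell_B$ of the bank rises by $u$, so $\Phi$ rises by $(L+1)u\ge2u$.

2. If the pool has weight on a statement that is lighter in the bank than its negation, move as much of it as possible without making it the heavier one. Then $\ell^-$ rises by the amount moved, so $\Phi$ rises by at least as much.

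   Now the pool holds at most one statement about each variable. In the bank, that statement is at least as heavy as its negation.

3. While every variable has pool weight at least $1$, the statements in the pool specify an assignment $A$, which minimises $\ell_B$ for the bank. So $\ell^+$ is the minimum of $\ell_B$ over all $B$ with $\varphi(B)\ne\varphi(A)$. Take an optimal certificate $w$ for $A$, and move weight $w_i\le1$ for each $v_i$. Each of these $\ell_B$ rises by at least $1$, so $\Phi$ rises by at least $L\ge|w|$. The property noted after step 2 is preserved.

Step 3 terminates because $|w|\ge1$. The next question asks about a variable whose pool weight is less than $1$.

No variable ever has pool weight above $2$. So after $R$ answers the bank has weight at least $R-2n$, and the whole tally satisfies $(L+1)\ell^+\ge\Phi\ge R-2n$. □

*Proof of Lemma 5.3.* Let $M=\lceil\sqrt k\rceil$. Follow the rule of Lemma B.1. Answer each question by testing the variable afresh until one outcome leads by $M$. Let $R$ be the number of questions completed within $k$ tests, so that $R\le\sqrt k$. For the analysis, imagine that the process continues beyond $k$ tests.

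Reversing all outcomes of a run turns a right answer into a wrong answer of the same duration, and multiplies its probability by $e^{-\lambda M}$. So each answer is wrong with probability less than $e^{-\lambda M}$, independently of its duration. The patterns of errors in different runs are independent and identically distributed, whatever the true assignment. Hence the true assignment and the infinite sequence of answers are jointly independent of $R$.

Given $R$ and the true assignment $B$, a particular sequence of $R$ answers therefore has probability at most $e^{-\lambda M\ell_B}$. Predict the truth value whose assignments attain $\ell^-$. If the prediction is wrong, then $\ell_B\ge\ell^+$. There are $2^R$ answer sequences, so by Lemma B.1 the probability of error given $R$ is at most
$$2^Re^{-uM(R-2n)},\qquad\text{where } u=\lambda/(L+1).$$

Each completed run contributes $\pm M$ to $\xi_1+\cdots+\xi_k$, and an unfinished run contributes less than $M$. So $MR\ge\xi_1+\cdots+\xi_k-M$. Since $\mathbb E\,\epsilon(S)$ is at most the error probability of any prediction based on $S$, inequality (1) gives
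$$\mathbb E\,\epsilon(S)\le e^{O(\sqrt k)}\,\mathbb E\,e^{-u(\xi_1+\cdots+\xi_k)}\le\exp\Bigl(-u\mu k+\frac{u^2\mu k}{\lambda}+O(\sqrt k)\Bigr).$$
Finally, $u\mu-u^2\mu/\lambda=\kappa L/(L+1)^2$. □
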